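# Scale-Free Branch and Bound for Bilinear Fitting with One Small Set of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a branch and bound algorithm that minimizes any norm of a residual bilinear in $n$ camera variables and $m$ linear coefficients. Like the method of Chandraker and Kriegman, it subdivides only the camera space. Unlike that method, it needs no bounds on the variables, and for fixed $n$ each of its trees has $O(m^{5n+3}\epsilon^{-n})$ nodes, whatever the data.

On polytopes, the algorithm recovers their additive guarantee. When the coefficients are unconstrained and the optimum is positive, it finds a fit within a *factor* $1+\epsilon$ of the optimum. For the $L_1$-norm and fixed $n$, this is a fully polynomial approximation scheme. Under norm constraints, the same factor holds against the optimum with constraints tightened by $1-\epsilon$, down to a chosen absolute floor. No polynomial-time algorithm can dispense with the tightening unless P = NP, and the exponent $n$ is optimal under the Strong Exponential Time Hypothesis.

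## 1. Introduction

Many fitting problems in vision couple a few viewing parameters with a long vector of linear coefficients. A standard example explains an image as the projection of a combination of basis shapes [8]. With camera $\mathbf a\in\mathbb R^n$ and coefficients $\boldsymbol\alpha\in\mathbb R^m$, one minimizes $\|\mathbf u-X(\mathbf a)\boldsymbol\alpha\|$, where $X(\mathbf a)$ is affine in $\mathbf a$ and $n$ is much smaller than $m$.

Chandraker and Kriegman [10, Proposition 1] proved that branch and bound converges on such programs when only $\mathbf a$ is subdivided, provided both sets of variables lie in boxes. Their proof yields $O(\epsilon^{-n})$ iterations for an additive gap $\epsilon$. The hidden constant grows with the entries of $X$ and the widths of the boxes. This dependence is real: Section 3 gives a fixed three-variable objective on which the tree grows without limit as the box for $\boldsymbol\alpha$ widens. Natural bounds on basis coefficients are often unavailable, and poorly conditioned bases force them to be large.

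This paper removes the dependence on scale. For each camera, the attainable residuals and constraint values form, after homogenization, a linear subspace. We branch on the entries of the orthogonal projector onto that subspace. They are functions of $\mathbf a$ alone and always lie in $[-1,1]$. Although there are many of them, they trace a set of dimension at most $n$ and bounded degree, which meets few rectangles. The results are as follows.

- **Tree size.** Every tree has $O(m^{5n+3}\epsilon^{-n})$ nodes for fixed $n$. The bound does not involve the data, the norm, the number of observations or any bounds on the variables (Theorem 1).
- **Additive gaps.** We recover the guarantee of [10] on polytopes. For coefficients in $[-H,H]^m$, we certify the gap $\epsilon\|\mathbf u\|$ with a tree size bound independent of $H$ and $X$ (Corollaries 1 and 2).
- **Relative gaps.** For unconstrained coefficients, we either detect that the optimum is zero or approximate it within a factor $1+\epsilon$. For the $L_1$-norm and fixed $n$, the time is $\epsilon^{-n}$ times a polynomial in the input length and $\log(1/\epsilon)$. With norm constraints, a margin and a floor enter the guarantee (Theorem 2).
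- **Limits.** Under standard complexity assumptions, the margin cannot be removed and the exponent $n$ cannot be lowered (Theorem 3).

The contribution is theoretical. Each node requires an exact feasibility test in $n$ variables, and we report no experiments.

Section 2 reviews earlier work, and Section 3 recalls the framework and our tools. Section 4 builds the relaxation, and Section 5 gives the branching strategy and the main theorem. Section 6 derives the guarantees and their limits. Section 7 discusses what remains open.

## 2. Related Work

The envelopes of a bilinear term go back to [1, 20], and branching on a subset of the variables was studied in [13] before its use in vision [10]. The convergence order of reduced-space schemes is analyzed in [18]. Stronger relaxations for bilinear sets appear in [11, 21], and a recent scheme that is exponential only in the number of bilinear equations appears in [23]. For rigid registration, second-order behavior at a minimizer accelerates branch and bound [12]. Global solvers in 3D vision are surveyed in [27]. The convergence estimates we know in this line depend on variable bounds or on Lipschitz and curvature constants. The approximation scheme of Vavasis [25] for quadratic programs with few negative eigenvalues is invariant under scaling, but it measures error against the whole range of the objective on a polytope.

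Eliminating linear variables through a projector is the variable projection method of Golub and Pereyra [14]. For the $L_2$-norm with unconstrained coefficients, it leaves a piecewise rational function of $\mathbf a$, which real algebraic algorithms [5] minimize in polynomial time for fixed $n$. A related elimination is used for weighted low-rank approximation [24]. We claim nothing new for that case. Under the $L_1$-norm, or with inequality constraints, no such closed form is available. Relative-error schemes exist for entrywise $L_1$ low-rank approximation [3], a different problem in which the entries of the product are observed directly. We know of no earlier fully polynomial scheme for $L_1$ bilinear fitting with one small block.

Bertsimas and coauthors [6, 7] model rank constraints by equations $PY=Y$ with a projection matrix $P$, and apply spatial branching to them. We use the same type of equation, but our projector is confined to an $n$-parameter family. That semialgebraic sets have covering bounds independent of their coefficients is well known; see [26] and its references. Comparison with a tightened feasible set follows the notion of weak optimization [15].

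NP-hardness caused by a single product is due to [19, 22]. Our reduction follows their idea of storing many Boolean choices in one real number. Its new feature is a gap large enough to determine the exponent of $1/\epsilon$.

## 3. Branch and Bound

A branch and bound method keeps a list of rectangles $Q$, each with a lower bound $\Phi_{\rm lb}(Q)$ from a relaxation and an upper bound $\Phi_{\rm ub}(Q)$ from a feasible point. It splits rectangles until the best upper bound is close to the smallest lower bound. In [10], the splits are along coordinates of $\mathbf a$, and the products $a_k\alpha_i$ are replaced by their envelopes.

That scheme admits no bound on its tree size in terms of $n,m,\epsilon$ alone. Consider

$$\min\ |\alpha_1-\alpha_2|+|1-a(\alpha_1-\alpha_2)|,\qquad a\in[0,1],\quad \boldsymbol\alpha\in[-H,H]^2. \tag{1}$$

The optimum is $1$, attained whenever $\alpha_1=\alpha_2$. Take an interval $[l,l+w]$ with $w\ge 1/H$. Any convex set containing all triples $(a,\boldsymbol\alpha,a\boldsymbol\alpha)$ over this interval contains the midpoint of the triples given by

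$$a=l+w,\ \ \boldsymbol\alpha=(1,-1)/w\qquad\text{and}\qquad a=l,\ \ \boldsymbol\alpha=(-1,1)/w.$$

Both linearized residuals vanish there, so the lower bound is $0$. Certifying any gap below $1$ therefore takes more than $H$ intervals, even with the exact convex hull.

We use three published results.

**(F1) Barycentric spanners [2].** A normed space $(V,|\cdot|)$ of dimension $D$ has a basis inside its unit ball in which every vector of that ball has coordinates in $[-2,2]$. Such a basis can be found with polynomially many linear optimizations over the ball. In its coordinates,

$$\tfrac12\|\mathbf y\|_\infty\le|\mathbf y|\le\|\mathbf y\|_1. \tag{2}$$

**(F2) Sign conditions [4].** Let $Z\subseteq\mathbb R^n$ be a real algebraic set of dimension at most $d$, defined by equations of degree at most $\Delta$. The number of sign vectors in $\{-,0,+\}^s$ that $s$ polynomials of degree at most $\Delta$ take on $Z$ is at most

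$$\sum_{j=0}^{d}\binom sj4^j\,\Delta(2\Delta-1)^{n-1}\le\tfrac12(1+4s)^d(2\Delta)^n.$$

**(F3) Real algebra in fixed dimension [5].** For polynomials with rational coefficients in a fixed number of variables, the following take time polynomial in their number, degrees and bit lengths: eliminating quantifiers, deciding a system of sign conditions, finding a real algebraic solution, and evaluating and comparing rational functions at such solutions.

## 4. Formulation

We allow polynomial dependence on the camera. Let

$$\mathbf r(\mathbf a,\boldsymbol\alpha)=\mathbf u(\mathbf a)-X(\mathbf a)\boldsymbol\alpha\in\mathbb R^N,\qquad \mathbf c(\mathbf a,\boldsymbol\alpha)=\mathbf h(\mathbf a)-G(\mathbf a)\boldsymbol\alpha\in\mathbb R^p,$$

where the entries of $\mathbf u,X,\mathbf h,G$ have degree at most $\kappa\ge1$. The camera ranges over a nonempty set $A\subseteq\mathbb R^n$ given by finitely many polynomial equations and inequalities of degree at most $\kappa$. The equations define an algebraic set $Z\supseteq A$ of dimension at most $d$, where $1\le d\le n$. For arbitrary norms $\|\cdot\|$ and $\|\cdot\|'$, put

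$$f^*(t)=\inf\{\|\mathbf r(\mathbf a,\boldsymbol\alpha)\|:\ \mathbf a\in A,\ \boldsymbol\alpha\in\mathbb R^m,\ \|\mathbf c(\mathbf a,\boldsymbol\alpha)\|'\le t\}. \tag{3}$$

The program to be solved has $t=1$. We write $f^*=f^*(1)$, and *feasible* always refers to this program. The case $p=0$ leaves $\boldsymbol\alpha$ unconstrained. Neither set of variables need be bounded.

### 4.1. Passing to a projector

Fix a target level $\lambda>0$. Define a matrix $W(\mathbf a)$ with $m+1$ columns by

$$W(\mathbf a)(\tau,\boldsymbol\beta)=\Big(\tau,\ \ \tau\mathbf h(\mathbf a)-G(\mathbf a)\boldsymbol\beta,\ \ \frac{\tau\mathbf u(\mathbf a)-X(\mathbf a)\boldsymbol\beta}{\lambda}\Big).$$

Each column is a polynomial in $\mathbf a$ with vector coefficients. Let $V$ be the span of all these coefficients. Then

$$D=\dim V\le\bar D:=(m+1)\binom{n+\kappa}{\kappa}.$$

Write $\tau(\mathbf y),\sigma(\mathbf y),\rho(\mathbf y)$ for the three blocks of $\mathbf y\in V$, and give $V$ the norm

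$$|\mathbf y|=\max\{|\tau(\mathbf y)|,\ \|\sigma(\mathbf y)\|',\ \|\rho(\mathbf y)\|\}.$$

From now on, identify $V$ with $\mathbb R^D$ through the basis of (F1). Let $P(\mathbf a)$ be the orthogonal projector of $\mathbb R^D$ onto the range of $W(\mathbf a)$. Its entries lie in $[-1,1]$. For fixed $\mathbf a$, the vectors with blocks $(1,\mathbf c(\mathbf a,\boldsymbol\alpha),\mathbf r(\mathbf a,\boldsymbol\alpha)/\lambda)$ are exactly the solutions of

$$P(\mathbf a)\mathbf y=\mathbf y,\qquad \tau(\mathbf y)=1. \tag{4}$$

A feasible point of value at most $\lambda$ gives $|\mathbf y|\le1$, hence $\mathbf y\in[-2,2]^D$. Both factors in (4) are thus bounded by absolute constants, however large $\mathbf a$ and $\boldsymbol\alpha$ are.

The projector can jump where the rank of $W$ changes, so we describe it rank by rank. Let $S=WW^\top$, and let $e_j(\mathbf a)$ be the sum of its principal $j\times j$ minors, with $e_0=1$. The rank $k$ lies in $\{1,\dots,m+1\}$ and is characterized by $e_k>0$ and $e_{k+1}=0$. On this set,

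$$P=\frac{WK_k}{e_k},\qquad K_k=W^\top\sum_{j=1}^{k}(-1)^{j-1}e_{k-j}S^{j-1}. \tag{5}$$

Indeed, if $\mu_1,\dots,\mu_k$ are the nonzero eigenvalues of $S$, then $WK_k=e_kI-\prod_i(\mu_iI-S)$. This acts as $e_kI$ on the range of $S$ and as zero on its kernel. Both $e_k$ and the entries of $WK_k$ have degree at most $2\kappa(m+1)$ in $\mathbf a$.

### 4.2. Convex relaxation

Fix $0<\epsilon<1$. A *rectangle* $Q$ is a product of $E=D(D+1)/2$ half-open intervals $Q_{ij}=Q_{ji}$, one for each independent entry of a symmetric matrix. Let $\mathcal M_{ij}(Q)$ be the convex hull of the four points $(x,y,xy)$ with $x$ an endpoint of $Q_{ij}$ and $y=\pm2$. This is the polytope described by the envelope inequalities of [1, 20]. Define

$$\begin{aligned}
\Phi_{\rm lb}(Q)=\min_{\mathbf y,\ \Pi=\Pi^\top,\ z}\quad&\lambda\|\rho(\mathbf y)\|\\
\text{subject to}\quad&\tau(\mathbf y)=1,\quad \|\sigma(\mathbf y)\|'\le1-\epsilon,\quad\|\rho(\mathbf y)\|\le1,\\
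&\textstyle\sum_j z_{ij}=y_i,\quad(\Pi_{ij},y_j,z_{ij})\in\mathcal M_{ij}(Q)\quad\text{for all }i,j.
\end{aligned} \tag{6}$$

This is a linear program when both norms are $L_1$ or $L_\infty$. It is a second order cone program when $L_2$ is also allowed.

Call $Q$ *live* if (6) is feasible and some $\mathbf a_Q\in A$ satisfies $P(\mathbf a_Q)\in Q$. By (5), the second condition is a union of at most $m+1$ polynomial systems in $n$ variables.

For a live rectangle, let $\mathbf y_Q$ solve (6). Using (5) at $\mathbf a_Q$, put $(\tau,\boldsymbol\beta)=K_k\mathbf y_Q/e_k$, so that

$$P(\mathbf a_Q)\mathbf y_Q=W(\mathbf a_Q)(\tau,\boldsymbol\beta). \tag{7}$$

If $\tau\ne0$ and $(\mathbf a_Q,\boldsymbol\beta/\tau)$ is feasible, let $\Phi_{\rm ub}(Q)$ be its objective value. Otherwise let $\Phi_{\rm ub}(Q)=\infty$.

### 4.3. Additional notes on the model

Orthographic constraints can be imposed exactly. Two orthonormal camera rows give $n=6$, $\kappa=2$ and $d=3$. When the shape coefficients are unconstrained, they absorb the image scale, and the translation can be appended to $\boldsymbol\alpha$.

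Multilinear models fit (3) when all blocks but one are small. An $L_1$ penalty on $\boldsymbol\alpha$ in an $L_1$ fit only adds rows to $\mathbf r$. Joint linear constraints on $(\mathbf a,\boldsymbol\alpha)$ are treated in Corollary 1.

## 5. Branching strategy

The procedure $\operatorname{Tree}(\lambda,\epsilon)$ keeps a list $\mathcal P$ of live rectangles. It also keeps the least upper bound $U$ found on any live rectangle so far, with a point attaining it. Before any such point is found, $U=\infty$.

- Let $Q_0=[-2,2)^E$. If it is live, put it in $\mathcal P$ and update $U$.
- While some $Q\in\mathcal P$ has $\Phi_{\rm lb}(Q)<U-\epsilon\lambda$:
  - remove a rectangle with the least lower bound;
  - bisect its longest edge, breaking ties by a fixed order of the coordinates;
  - insert each live half and update $U$.
- Return $U$ and its point.

A rectangle stands for the set of cameras $\{\mathbf a\in A:P(\mathbf a)\in Q\}$. The procedure therefore subdivides only the camera space, along curved boundaries determined by the data. In counting bisections, we assume that the subproblems are solved exactly.

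**Theorem 1.** *For every instance of (3), every $\lambda>0$ and every $0<\epsilon<1$, $\operatorname{Tree}(\lambda,\epsilon)$ stops after at most*

$$T(\epsilon)=(m+1)\,\bar D^2\,\big(4\kappa(m+1)\big)^n\left(\frac{192\,\bar D^4}{\epsilon}\right)^{d}$$

*bisections. If $U<\infty$, it returns a feasible point of value $U$. Moreover,*

$$f^*(1-\epsilon)<\lambda\quad\Longrightarrow\quad U\le f^*(1-\epsilon)+\epsilon\lambda. \tag{8}$$

*Suppose also that $n$ and $\kappa$ are fixed, that each norm is $L_1$ or $L_\infty$, and that the input is rational of total length $L$. Then the running time is $\epsilon^{-d}\operatorname{poly}(L,\log(1/\epsilon))$, with the output given by real algebraic numbers.*

For bilinear programs, $\kappa=1$ and $d=n$ give $T(\epsilon)=O(m^{5n+3}\epsilon^{-n})$ at fixed $n$.

Let $\chi(Q)$ be the length of the longest edge of $Q$. The central step is a counterpart of [10, Lemma 1] whose threshold does not depend on the data.

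**Lemma 1.** *If $Q$ is live and $\chi(Q)\le\epsilon/(6D^2)$, then $\Phi_{\rm ub}(Q)\le\Phi_{\rm lb}(Q)+\epsilon\lambda$.*

*Proof.* Write $P=P(\mathbf a_Q)$ and $\mathbf y=\mathbf y_Q$. At each vertex $(x,y,xy)$ of $\mathcal M_{ij}(Q)$, the linear function $z-P_{ij}y$ equals $(x-P_{ij})y$, which has absolute value at most $2\chi(Q)$. By convexity, $|z_{ij}-P_{ij}y_j|\le2\chi(Q)$. Summing over $i,j$ and using (2),

$$|P\mathbf y-\mathbf y|\le\|P\mathbf y-\mathbf y\|_1\le2D^2\chi(Q)\le\omega:=\epsilon/3.$$

In particular, the number $\tau$ in (7) is at least $1-\omega>0$. Put $\boldsymbol\alpha=\boldsymbol\beta/\tau$. The blocks of $P\mathbf y$ are $\tau$, $\tau\mathbf c$ and $\tau\mathbf r/\lambda$, with $\mathbf c$ and $\mathbf r$ evaluated at $(\mathbf a_Q,\boldsymbol\alpha)$. Hence

$$\|\mathbf c\|'\le\frac{1-\epsilon+\omega}{1-\omega}\le1,$$

so the point is feasible. Since $\|\rho(\mathbf y)\|\le1$,

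$$\frac{\|\mathbf r\|}{\lambda}\le\frac{\|\rho(\mathbf y)\|+\omega}{1-\omega}\le\|\rho(\mathbf y)\|+\frac{2\omega}{1-\omega}\le\|\rho(\mathbf y)\|+\epsilon.\qquad\square$$

Lemma 1 bounds the depth of the tree. A volume argument would now give the exponent $E$, which grows with $m$. The appendix obtains the exponent $d$ by counting only live rectangles, and completes the proof of Theorem 1.

## 6. Guarantees

### 6.1. Additive gaps

We first return to the programs of [10].

**Corollary 1.** *Let $\mathbf r$ be bilinear, and minimize $\|\mathbf r\|$ over a nonempty polytope $F\subset\mathbb R^{n+m}$. Let $\Lambda>\max_F\|\mathbf r\|$ and $0<\epsilon<1$. One tree finds a point of $F$ whose value $U$ satisfies $U-\epsilon\Lambda\le f^*\le U$. It uses $O(\epsilon^{-n})$ bisections, with a constant depending only on $n$ and $m$.*

*Proof.* Write the affine hull of $F$ as the set of points $(\mathbf a,\boldsymbol\alpha^0(\mathbf a)+J\boldsymbol\beta)$. Here $\mathbf a$ ranges over an affine subspace $A$, the map $\boldsymbol\alpha^0$ is affine, and $\boldsymbol\beta$ is free with at most $m$ entries. This gives a residual as in Section 4 with $\kappa=2$.

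Let $s_j\ge0$ be the defining inequalities of $F$ whose slacks do not vanish identically on $F$. Put $M_j=\max_Fs_j$ and $c_j=1-s_j/M_j$. Within the affine hull, $\|\mathbf c\|_\infty\le1$ describes $F$.

Let $q=n+m+1$ and $\epsilon'=\epsilon/(9q)$. By Minkowski's centroid inequality [9], the centroid $\mathbf x_0$ of $F$ satisfies $s_j(\mathbf x_0)\ge M_j/q$. Let $\mathbf x^*$ be optimal, and put $\mathbf x_\theta=(1-\theta)\mathbf x^*+\theta\mathbf x_0$. At $\theta=q\epsilon'$, every $c_j$ lies in $[0,1-\epsilon']$.

The function $\mathbf r(\mathbf x_\theta)$ is quadratic in $\theta$, with norm below $\Lambda$ on $[0,1]$. Markov's inequality for polynomials, applied to each dual functional, bounds the norm of its derivative by $8\Lambda$. Thus $f^*(1-\epsilon')\le f^*+8q\epsilon'\Lambda$, and also $f^*(1-\epsilon')<\Lambda$. By (8), $\operatorname{Tree}(\Lambda,\epsilon')$ returns $U\le f^*+(8q+1)\epsilon'\Lambda\le f^*+\epsilon\Lambda$. □

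For a centered box, the largest residual $\Lambda$ can be replaced by the size of the observations.

**Corollary 2.** *Let $\mathbf u\ne0$ be constant, and let the only constraints be $\mathbf a\in A$ and $\|\boldsymbol\alpha\|_\infty\le H$. For $0<\epsilon<1$, at most $T(\epsilon/3)$ bisections give a feasible point with $U\le f^*+\epsilon\|\mathbf u\|$, for every $H>0$ and every $X$.*

*Proof.* Take $\mathbf c=\boldsymbol\alpha/H$, $\lambda=2\|\mathbf u\|$ and $\epsilon'=\epsilon/3$. The choice $\boldsymbol\alpha=0$ shows that $f^*(1-\epsilon')<\lambda$. Replacing $\boldsymbol\alpha$ by $(1-\epsilon')\boldsymbol\alpha$ shows that $f^*(1-\epsilon')\le f^*+\epsilon'\|\mathbf u\|$. Now apply (8). □

In example (1), $\|\mathbf u\|=1$. Corollary 2 certifies a gap $\epsilon$ with $O(1/\epsilon)$ bisections uniformly in $H$, whereas the method of [10] needs more than $H$ intervals.

### 6.2. Relative gaps

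Because the bound on the tree size does not depend on $\lambda$, we can take $\lambda$ comparable to the optimum.

**Theorem 2.** *Let $0<\epsilon<1$. Each tree below uses at most $T(\epsilon/2)$ bisections.*

*(a) Given $0<\delta<\Lambda$ with $f^*(1-\epsilon)<\Lambda$, at most $2+\lceil\log_2\lceil\log_2(\Lambda/\delta)\rceil\rceil$ trees produce a feasible point with*

$$U\le(1+\epsilon)\max\{f^*(1-\epsilon),\delta\}.$$

*(b) Suppose $\boldsymbol\alpha$ is unconstrained. One can decide whether $f^*=0$. If $f^*>0$, at most $2+\lceil\log_2\lceil\log_2(4\bar D^2)\rceil\rceil$ trees produce a feasible point with $U\le(1+\epsilon)f^*$. No bounds are needed as input.*

*Under the additional assumptions of Theorem 1, both procedures run in time $\epsilon^{-d}\operatorname{poly}(L,\log(1/\epsilon))$. In (a), $L$ includes the lengths of $\delta$ and $\Lambda$.*

*Proof.* (a) Let $\varphi=f^*(1-\epsilon/2)\le f^*(1-\epsilon)$. Put $J=\lceil\log_2(\Lambda/\delta)\rceil$ and $\lambda_j=2^j\delta$ for $0\le j\le J$. Say that $j$ *succeeds* if $\operatorname{Tree}(\lambda_j,\epsilon/2)$ returns $U_j\le(1+\epsilon/2)\lambda_j$. By (8), $j$ succeeds whenever $\varphi<\lambda_j$. In particular, $J$ succeeds.

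If $0$ succeeds, return its point. Otherwise bisect the range of indices, keeping a failing left end and a succeeding right end. This needs no monotonicity, and it finds $j$ such that $j$ fails and $j+1$ succeeds. Failure gives $\varphi\ge\lambda_j$. If $\varphi<\lambda_{j+1}$, then (8) gives

$$U_{j+1}\le\varphi+\epsilon\lambda_j\le(1+\epsilon)\varphi.$$

If $\varphi\ge\lambda_{j+1}$, success gives $U_{j+1}\le(1+\epsilon/2)\varphi$.

(b) The coefficients of $\mathbf u$ and of the columns of $X$ span a space of dimension at most $\bar D$. If this space is zero, then $f^*=0$. Otherwise choose coordinates on it by (F1) for the norm $\|\cdot\|$. Let $g^*$ be the infimum of the Euclidean length of $\mathbf r$ in these coordinates. By (2),

$$g^*/(2\bar D)\le f^*\le\bar Dg^*.$$

If $P_X$ is the orthogonal projector onto the range of $X$ in these coordinates, then

$$(g^*)^2=\inf_{\mathbf a\in A}\|(I-P_X(\mathbf a))\mathbf u(\mathbf a)\|_2^2.$$

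Formula (5), applied to $X$, makes the function under the infimum rational on each of at most $m+1$ sets of constant rank, with $P_X=0$ at rank zero. Quantifier elimination in $n+1$ variables describes its set of values as a finite union of points and intervals. From the leftmost endpoint we decide whether $g^*=0$, and otherwise find a rational $g$ with $g\le g^*<2g$. Apply (a) with $\delta=g/(2\bar D)\le f^*$ and $\Lambda=2\bar Dg>f^*$. Since $p=0$, we have $f^*(1-\epsilon)=f^*$.

Under the additional assumptions, this preprocessing takes polynomial time by (F1) and (F3), and every $\lambda_j$ has polynomial length. The time bound follows from Theorem 1. □

When $f^*=0$ in (b), the infimum need not be attained, and (a) gives a point of arbitrarily small value. Applied to the orthographic model of Section 4.3, with unconstrained coefficients and positive optimum, (b) finds an $L_1$ fit within a factor $1+\epsilon$ in time $\epsilon^{-3}\operatorname{poly}(L,\log(1/\epsilon))$.

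### 6.3. Limits

The Strong Exponential Time Hypothesis (SETH) [17] states that there is no $\theta<1$ for which $k$-SAT on $\nu$ variables can be solved in time $O(2^{\theta\nu})$ for every $k$.

**Theorem 3.** *Consider rational instances with $A=[0,1]^n$, constant $\mathbf u$ and affine $X$.*

*(a) Assume SETH, and fix $n\ge1$ and $0<\gamma<n$. No deterministic algorithm with running time $\epsilon^{-(n-\gamma)}\operatorname{poly}(L)$ performs either of these tasks:*

- *approximate $f^*>0$ within a factor $1+\epsilon$, for the $L_1$-norm and unconstrained $\boldsymbol\alpha$;*
- *approximate $f^*$ within an additive $\epsilon$, for the $L_1$- or $L_2$-norm, with $\boldsymbol\alpha\in[0,1]^m$ and all coefficients in $[-1,1]$.*

*(b) Unless P = NP, no polynomial-time algorithm achieves the guarantee of Theorem 2(a) with $f^*$ in place of $f^*(1-\epsilon)$. This holds even for $n=1$, $\epsilon=1/2$, the $L_1$-norm and $\boldsymbol\alpha\in[0,1]^m$.*

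The proof is in the appendix. Part (a) shows that the exponent of $1/\epsilon$ in the running time is optimal both for Theorem 2 with $d=n$ and for the additive problem of [10]. Part (b) is in the spirit of [19, 22] and explains the margin.

## 7. Discussions

Branching on one set of variables can be made independent of the scale and conditioning of a fitting problem. The camera space must be divided according to how the subspace of attainable fits moves. For unconstrained coefficients, this turns an additive certificate into a relative one, with an exponent of $1/\epsilon$ that is optimal for the $L_1$-norm under SETH.

The price is a high power of $m$ and an algebraic test at each node. On well-scaled data with tight boxes, the method of [10] is likely to be much faster. We have not determined the best power of $m$. It is also open whether a cheap numerical test for live rectangles can preserve a data-independent tree size.

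## Appendix

Divide each edge of $Q_0$ into $g$ equal half-open intervals, and let $M(g)$ be the number of resulting cells that meet $P(A)$.

**Lemma 2.** $M(g)\le\frac12(m+1)\big(4\kappa(m+1)\big)^n(4D^2g)^d$.

*Proof.* Fix a rank $k$. Consider the polynomials $(WK_k)_{ij}-\theta e_k$, where $i\le j$ and $\theta$ ranges over the $g-1$ interior grid points. There are $s=E(g-1)$ of them, each of degree at most $\Delta=2\kappa(m+1)$. Where $W(\mathbf a)$ has rank $k$, we have $e_k>0$, so by (5) their signs determine the cell containing $P(\mathbf a)$. Apply (F2) on $Z$, use $1+4s\le4D^2g$, and sum over the at most $m+1$ ranks. □

*Proof of Theorem 1.* A listed rectangle with $\chi(Q)\le\epsilon/(6D^2)$ satisfies $U\le\Phi_{\rm lb}(Q)+\epsilon\lambda$ by Lemma 1, so it is never bisected.

Consider a depth between $jE$ and $(j+1)E-1$, and put $g=2^{j+1}$. Rectangles at this depth are disjoint, have longest edge $8/g$, and are unions of cells of the $g$-grid. At most $M(g)$ of them are live. They can be bisected only if $g<48D^2/\epsilon$. Over the powers of two in this range, $\sum g^d\le2(48D^2/\epsilon)^d$. By Lemma 2 and $E\le D^2$, the number of bisections is at most

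$$E\sum_gM(g)\le(m+1)D^2\big(4\kappa(m+1)\big)^n(192D^4/\epsilon)^d\le T(\epsilon).$$

A finite $U$ is the value of a feasible point by construction. To prove (8), take any $\mathbf a\in A$ and $\boldsymbol\alpha$ with $\|\mathbf c\|'\le1-\epsilon$ and $\|\mathbf r\|\le\lambda$. Put $\mathbf y=W(\mathbf a)(1,\boldsymbol\alpha)$, which lies in $[-2,2]^D$. For every rectangle $Q$ containing $P(\mathbf a)$, the choice $\Pi=P(\mathbf a)$ and $z_{ij}=\Pi_{ij}y_j$ is feasible in (6), by (4). Hence $Q$ is live and $\Phi_{\rm lb}(Q)\le\|\mathbf r\|$. One such rectangle is therefore in the final list, and the stopping rule gives $U\le\|\mathbf r\|+\epsilon\lambda$. If $f^*(1-\epsilon)<\lambda$, the infimum of $\|\mathbf r\|$ over these points is $f^*(1-\epsilon)$. This proves (8).

Now make the additional assumptions. The basis of (F1) is computed by rational linear programs. The polynomials in (5) have polynomially many coefficients, of polynomial length, and can be found by interpolation. Endpoints of rectangles have $O(\log(D/\epsilon)+1)$ bits. Each node then requires one rational linear program and the operations of (F3). With the list stored in a priority queue, a node costs $\operatorname{poly}(L,\log(1/\epsilon))$. □

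For Theorem 3, we store many Boolean variables in each coordinate of $\mathbf a$.

**Lemma 3.** *Fix $n$, $k$ and $B=2^b$ with $b\ge1$. From a $k$-CNF formula on $n\ell b$ variables, one can construct in polynomial time functions $g_1,\dots,g_q$ of $(\mathbf a,\boldsymbol\xi)$ with the following properties. Each is a constant plus a linear form in $\boldsymbol\xi$ whose coefficients are affine in $\mathbf a$, and all numerical coefficients lie in $[-1,1]$.*

*(i) If the formula is satisfiable, there are $\mathbf a\in[0,1]^n$ and a $0/1$ vector $\boldsymbol\xi$ with every $g_j\in[0,1]$.*

*(ii) Otherwise, for all $\mathbf a\in[0,1]^n$ and all real $\boldsymbol\xi$, some $g_j\le-\eta$. Here $\eta=c\,(20B)^{-\ell}$, and the rational constant $c\in(0,1)$ depends only on $B$ and $k$.*

*Proof.* Split the Boolean variables into $n$ groups, each read as $\ell$ digits in $\{0,\dots,B-1\}$. Associate one coordinate $t$ of $\mathbf a$ with each group, and put $R=4B$. For each group, introduce variables $x_{iv}$ for $1\le i\le\ell$ and $\pi_{jw,iv}$ for $j<i$, where $v,w$ are digit values. Impose

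$$x\ge0,\quad\pi\ge0,\quad\sum_vx_{iv}=1,\quad\sum_v\pi_{jw,iv}=x_{jw},\quad\sum_w\pi_{jw,iv}=x_{iv}, \tag{9}$$

$$\Big|(t-vR^{-i})x_{iv}-\sum_{j<i}R^{-j}\sum_ww\,\pi_{jw,iv}\Big|\le\tfrac14R^{-i}x_{iv}. \tag{10}$$

For a literal whose variable belongs to digit $i$, define its *weight* as the sum of $x_{iv}$ over the values $v$ that make it true. Require the weights in each clause to sum to at least $1$.

Write all these conditions as inequalities of the form "expression $\ge0$", using two for each equation or absolute value. The $g_j$ are these expressions divided by $k$, and $\boldsymbol\xi$ collects all $x$ and $\pi$.

(i) Let $v_1,\dots,v_\ell$ be the digits of a group in a satisfying assignment. Take $t=\sum_iv_iR^{-i}$, let $x_{iv}$ be the indicator of $v=v_i$, and let $\pi_{jw,iv}=x_{jw}x_{iv}$. Then (9) and the clause conditions hold. Condition (10) holds because

$$\sum_{j>i}v_jR^{-j}\le R^{-i}\frac{B-1}{R-1}\le\tfrac14R^{-i}.$$

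Each expression is at most $k$, so every $g_j\in[0,1]$.

(ii) Fix $(\mathbf a,\boldsymbol\xi)$, and let $\zeta\ge0$ be the largest violation before division by $k$.

We first repair (9). By Hoffman's bound [16], the distance from a point to a nonempty polyhedron is at most its largest violation times a constant depending only on the constraint matrix. Use this to move each vector $x_{i\cdot}$ into the simplex. Then use it to move each block $\pi_{j\cdot,i\cdot}$ to a nonnegative matrix with the new marginals. The constraint matrices depend only on $B$, so each variable moves by $O_B(\zeta)$. Since $t\in[0,1]$ and $\sum_jR^{-j}<1$, the remaining conditions are now violated by at most $\zeta'=C\zeta$. Here $C\ge1$ is an integer depending only on $B$ and $k$.

Next we decode each group. Given $v_1,\dots,v_{i-1}$, let

$$s_i=R^i\Big(t-\sum_{j<i}v_jR^{-j}\Big),$$

and let $v_i$ be a digit value nearest to $s_i$. Put $\mu_i=R^{-i}\sum_v|v-v_i|x_{iv}$. By (9), the expression inside the absolute value in (10) equals

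$$R^{-i}(s_i-v)x_{iv}-\sum_{j<i}R^{-j}\sum_w(w-v_j)\pi_{jw,iv}.$$

Consequently,

$$R^{-i}\big(|s_i-v|-\tfrac14\big)x_{iv}\le\zeta'+\sum_{j<i}R^{-j}\sum_w|w-v_j|\pi_{jw,iv}.$$

For $v\ne v_i$, we have $|s_i-v|\ge|v-v_i|/2$ and $|v-v_i|\ge1$. Hence $|s_i-v|-\frac14\ge|v-v_i|/4$. Summing over these $v$ and using (9) gives

$$\mu_i\le4\Big(B\zeta'+\sum_{j<i}\mu_j\Big).$$

By induction, $B\zeta'+\sum_{j\le i}\mu_j\le5^iB\zeta'$. Therefore

$$1-x_{iv_i}\le R^i\mu_i\le B(20B)^\ell\zeta'.$$

The decoded assignment falsifies some clause, and each literal of that clause has weight at most $B(20B)^\ell\zeta'$. Thus $1-\zeta'\le kB(20B)^\ell\zeta'$. It follows that $\zeta/k\ge(20B)^{-\ell}/(2k^2BC)$, which proves (ii). □

*Proof of Theorem 3.* Pad a $k$-CNF formula on $\nu$ variables to $n\ell b$ variables, with $\ell=\lceil\nu/(nb)\rceil$, and apply Lemma 3. We build two instances.

In the first, $\boldsymbol\alpha=\boldsymbol\xi$ is unconstrained and the objective is $\sum_j(|g_j|+|1-g_j|)$. Its optimum is $q$ if the formula is satisfiable, and at least $q+2\eta$ otherwise. Relative accuracy $\epsilon=\eta/(2q)$ separates the two cases.

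In the second, $\boldsymbol\alpha=(\boldsymbol\xi,\boldsymbol\xi')$ lies in the unit cube and the residuals are $g_j-\xi'_j$. In either norm, the optimum is $0$ if the formula is satisfiable, and at least $\eta$ otherwise. Additive accuracy $\epsilon=\eta/3$ separates the two cases.

Since $\log_2 20<5$, an algorithm as in (a) would decide the formula in time

$$(20B)^{\ell(n-\gamma)}\operatorname{poly}(\nu)\le2^{\nu(1-\gamma/n)(1+5/b)}\operatorname{poly}(\nu).$$

Choose $b$, depending only on $n$ and $\gamma$, so that $(1-\gamma/n)(1+5/b)<1$. This exponent does not depend on $k$, which contradicts SETH.

For (b), use the second instance with $n=b=1$ and $k=3$. Take $\delta=\eta/2$, which has polynomial length, and let $\Lambda$ exceed the objective at the center of the cube by $1$. The proposed guarantee would give $U\le3\eta/4$ for satisfiable formulas, whereas $U\ge\eta$ for the others. It would therefore decide 3-SAT in polynomial time. □
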